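# Fastest Distributed Consensus on a Network with a Given Branch When the Weights Need Not Be Symmetric

Claude

*Autonomous unpublished manuscript*

***Abstract*—With symmetric weights, a branch limits the convergence rate of consensus averaging no matter how large the rest of the network is. We ask how much of this limit remains when the weight matrix only has to be nonnegative and doubly stochastic. Fix the block $A$ of weights on a branch and its attachment node, and let the number $N$ of nodes grow. Assume that $A$ has spectral radius below one and no eigenvalue hidden from the attachment node. If $\tau$ is the last $t$ with $\operatorname{tr}A^t\ge1$, then the smallest second largest eigenvalue modulus $s_N$ satisfies $Ns_N^{\tau}\to\operatorname{tr}A^\tau-1$. If there is no such $t$, one constant matrix computes the exact average in finite time for all large $N$. We also settle the case of hidden eigenvalues, and find the optimal exponent asymptotically for long paths and for palms with many leaves. On a long path the weights $1/2$ are no longer optimal. The lower bounds hold in every network, and the matching constructions take the rest of the network to be a complete graph.**

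## I. INTRODUCTION

In distributed consensus averaging, the nodes of a network iterate $x(t+1)=Wx(t)$ until they all hold the average of their initial values. The asymptotic convergence factor is the second largest eigenvalue modulus (SLEM) of $W$. Minimizing it is a semidefinite program when $W$ is symmetric, and is nonconvex otherwise [2].

Jafarizadeh and Jamalipour [1] studied the symmetric problem on *branches*, which are subgraphs joined to an arbitrary network by one bridge. They gave weights for five types of branches that do not depend on the rest of the network, such as $1/2$ on a path. With symmetric weights the slowness of a branch is equally local, because eigenvalue interlacing keeps the SLEM away from zero.

On a path or a palm, symmetry is forced: a doubly stochastic matrix is symmetric across every bridge. One might therefore expect these conclusions to survive when the rest of the network uses nonsymmetric weights. This leads to our question. *How much can the rest of the network speed up a branch?*

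We answer it for nonnegative weights, a fixed branch and a growing number $N$ of nodes. A large complete graph can cancel every slow mode that is visible across the bridge, but it cannot remove the closed walks inside the branch. When all modes are visible, these walks determine both the power of $N$ and the constant in the optimal SLEM. They also give a new local criterion for choosing the weights of a branch. On a long path, this criterion improves the exponent obtained with the weights $1/2$ by a factor of about $1.78$.

Section II reviews earlier work and Section III gives the definitions and lower bounds. Section IV states the results, Section V gives examples, and Section VI contains the proofs. Section VII compares rates and Section VIII concludes.

## II. RELATED WORKS

Xiao and Boyd [2] formulated both the symmetric and the nonsymmetric problem. The symmetric problem on a path was solved in [3]. The local weights of [1] were later extended to reversible Markov chains and clique lifted subgraphs [4]. These solutions rely on convexity.

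Much less is known without symmetry. Gade and Overton [5] studied local optimality for one nonreversible sampler. Kirkland [6], [7] bounded subdominant eigenvalues in terms of cycles. Mehta and Schulman [8] constructed doubly stochastic matrices with poor expansion whose nontrivial eigenvalues all vanish. Their construction chooses the whole matrix, whereas here a part of it is prescribed.

The closest work is on the nonnegative inverse eigenvalue problem. Boyle and Handelman [9] characterized the nonzero spectra of primitive matrices. Their submatrix theorem allows a prescribed principal submatrix under trace inequalities, and our trace bound is the same obstruction. Their theorem controls neither the order of the matrix nor its Perron vectors, and Laffey's bound on the order [10] has no prescribed submatrix. We need a prescribed block, uniform Perron vectors, and a spectrum that fills all but an arbitrarily small fraction of the order.

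We borrow several devices. The use of short cycles together with a power series having positive coefficients comes from Kim, Ormes and Roush [11]; see also [12]. Absorbing signed terms into a dominant pole is standard in positive realization [13], and state splitting is standard in symbolic dynamics [14]. De Bruijn matrices are also used in [8].

## III. PRELIMINARIES

### A. Branch Matrices

A *weight matrix* is a nonnegative doubly stochastic $N\times N$ matrix $W$ with $W_{ij}=0$ whenever $i\ne j$ are not adjacent. This differs from [1], which requires symmetry but allows negative entries. Write $J=J_N=\mathbf 1\mathbf 1^T/N$, $\rho$ for the spectral radius and $\|\cdot\|$ for the spectral norm. Then $\mathrm{SLEM}(W)=\rho(W-J)$.

A *branch* $B$ is a connected graph with $n$ nodes, joined by a bridge to a node $h$. Put $m=n+1$. A *branch matrix* is a nonnegative $m\times m$ matrix $A$ that respects the graph on $B\cup\{h\}$, whose rows and columns in $B$ sum to $1$, and whose row and column $h$ sum to at most $1$. Branch matrices form a convex set. They are all symmetric when $B$ is a tree.

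We write $\lambda=\rho(A)$. If $\lambda<1$, the bridge has positive weight in both directions, so $\lambda>0$.

A *completion* of $A$ is a doubly stochastic matrix with principal block $A$. Its entries between $B$ and the nodes outside $B\cup\{h\}$ necessarily vanish. Hence the completions are exactly the weight matrices extending $A$ when the rest of the network is a complete graph. Any other network allows only some of them. Define

$$s_N(A)=\min\{\mathrm{SLEM}(W):W\text{ is a completion of order }N\},\qquad s_N(B)=\min_A s_N(A).$$

### B. Hidden Eigenvalues

Let $A_B$ be the block of $A$ on $B$. Put

$$D_A(z)=\det(I-zA),\qquad D_B(z)=\det(I-zA_B),\qquad H=\gcd(D_A,D_B),\qquad D=D_A/H,$$

with $H(0)=1$. Thus $D$ is the reduced denominator of $e_h^T(I-zA)^{-1}e_h=D_B/D_A$.

The reciprocals of the zeros of $H$ are the *hidden eigenvalues*, and $A$ is *visible* if there are none. A path with positive weights is visible, by strict interlacing. For every branch, the visible matrices are dense (Appendix A).

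For an entire function $f$ with $f(0)=1$, define the power sums $\sigma_t(f)$ by $f=\exp(-\sum_{t\ge1}\sigma_t(f)z^t/t)$ near $0$. For example, $\sigma_t(D_A)=\operatorname{tr}A^t$.

### C. Lower Bounds

**Lemma 1.** *For every completion $W$, the polynomial $H$ divides $\det(I-zW)$, and for all $t\ge1$,*

$$(N-1)\,\mathrm{SLEM}(W)^t\ge\operatorname{tr}A^t-1,\tag{1}$$

$$\|W^t-J\|\ge\lambda^t-m/N.\tag{2}$$

*Proof.* Eliminating $B$ from $I-zW$ by a Schur complement only changes the $(h,h)$ entry, to $D_A/D_B$. The determinant is affine in this entry, so $\det(I-zW)$ is a polynomial combination of $D_A$ and $D_B$.

The block of $W^t$ on $B\cup\{h\}$ dominates $A^t$ entrywise. Taking traces gives (1), and taking norms gives (2). ∎

By (2), every symmetric completion has SLEM at least $\lambda-m/N$.

## IV. OPTIMAL CONVERGENCE RATES

The proofs are given in Section VI. Throughout, the branch is fixed before $N\to\infty$.

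### A. Arbitrary Branch

**Theorem 1.** *Let $A$ be a branch matrix with $\lambda<1$.*

*(a) If $A$ has hidden eigenvalues and $\kappa$ is their largest modulus, then $s_N(A)=\kappa$ for all large $N$.*

*(b) If $A$ is visible and $\operatorname{tr}A^t<1$ for all $t\ge1$, then $s_N(A)=0$ for all large $N$.*

*(c) If $A$ is visible and $\tau\ge1$ is the last $t$ with $\operatorname{tr}A^t\ge1$, then*

$$\lim_{N\to\infty}N\,s_N(A)^{\tau}=\operatorname{tr}A^{\tau}-1 .$$

**Corollary 1.** *Suppose that $B$ has a branch matrix, visible or not, with $\lambda<1$ and $\operatorname{tr}A^t<1$ for all $t>t_1$. Then $s_N(B)=O(N^{-1/t_1})$ if $t_1\ge1$, and $s_N(B)=0$ for all large $N$ if $t_1=0$.*

For a nonsymmetric matrix, a small SLEM does not by itself bound the number of iterations. The next theorem shows that a visible branch governs the error down to precision $1/N$ and essentially no further.

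**Theorem 2.** *Let $A$ be visible with $\lambda<1$, and fix $a\ge1$. The least $t$ for which some completion satisfies $\|W^t-J\|\le N^{-a}$ is*

$$(1+o(1))\,\frac{\ln N}{\ln(1/\lambda)} .$$

*In case (b) of Theorem 1, the same holds for $W^t=J$. Symmetric completions need at least $(a-o(1))\ln N/\ln(1/\lambda)$ steps.*

### B. Path and Palm Branches

Let $P_n$ be the path with $n$ nodes, attached at one end. A palm is a path, called the stem, with $k$ leaves at its free end. Define $c_1\approx0.159$ and $c_2\approx0.283$ by

$$\sum_{j=1,3,5,\dots}e^{-\pi^2j^2c_1/8}=1,\qquad\sum_{j\ge1}e^{-\pi^2j^2c_2/8}=1.$$

**Theorem 3.** *Let $0<\varepsilon<1$.*

*(a) If $n$ is large enough, then for all large $N$,*

$$N^{-(1+\varepsilon)/(c_1n^2)}\le s_N(P_n)\le N^{-(1-\varepsilon)/(c_1n^2)}.$$

*(b) If all edges of the path except the bridge must have weight $1/2$, the same statement holds with $c_2$ in place of $c_1$.*

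*(c) For a palm with a fixed stem and sufficiently many leaves $k$, the same statement holds with $k\ln k$ in place of $c_1n^2$.*

### C. Assignment of the Spectrum

All the upper bounds come from the following result.

**Theorem 4.** *Let $A$ be a branch matrix with $\lambda<1$, and let $0<\varepsilon<1$. Let $F_N$ be real polynomials with $F_N(0)=1$ and $\deg F_N\le(1-\varepsilon)N$ for large $N$. Suppose that they converge locally uniformly on $\mathbb C$ to a function $F$ with no zeros in $|z|\le1$, and that*

$$\sigma_t(D)<1+\sigma_t(F)\qquad\text{for all }t\ge1.\tag{3}$$

*Then for all large $N$ there is a completion $W$ of order $N$ with*

$$\det(I-zW)=(1-z)H(z)F_N(z).$$

*If $F_N=F$ is a fixed polynomial, one can also have $\operatorname{rank}W\le(1+\varepsilon)\ln N/\ln(1/\lambda)$.*

## V. EXAMPLES

In these examples $A_{hh}=0$. If $A$ is symmetric and $\operatorname{tr}A^t<1$ for an even $t$, then $\lambda<1$ and all later traces are below $1$.

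### A. Short Paths and Other Trees

On $P_1$, the weight $1/3$ gives $\operatorname{tr}A=\operatorname{tr}A^2=2/3$. On $P_2$, the weight $5/11$ on the outer edge and $2/11$ on the bridge give $\operatorname{tr}A=\operatorname{tr}A^2=10/11$.

For a tree branch with $n\ge3$ nodes and degrees $d_v$, the Cauchy–Schwarz inequality shows that every branch matrix satisfies

$$\operatorname{tr}A^2\ge\sum_{v\in B}\frac1{d_v+1}\ge\frac{n^2}{3n-1}>1 .$$

By Corollary 1 and (1), *a tree branch can occur in a network that reaches the exact average with one constant nonnegative matrix if and only if it has at most two nodes.*

On $P_3$, the uniform weight $2/5$ gives $\operatorname{tr}A^3=113/125$ and $\operatorname{tr}A^4=579/625$. Hence $s_N(P_3)=\Theta(N^{-1/2})$.

### B. Complete Branch

Let $B=K_n$, with weight $1/n$ on its edges and $1/(2n)$ on the bridge. Then $\operatorname{tr}A=1-1/(2n)$ and $\operatorname{tr}A^2=1-1/(4n^2)$. So $s_N(K_n)=0$ for all large $N$.

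### C. Palm with Equal Weights

If $k\ge2$ leaves have the same weight $w$, then $1-w$ is a hidden eigenvalue. Since $w\le1/k$, every completion has SLEM at least $1-1/k$. With suitable unequal weights the optimal SLEM tends to zero. So the stratification in [1], which gives equal weights to the edges of an orbit, cannot be used here.

## VI. PROOF OF THE RESULTS

Subsections A–D prove Theorem 4. We first realize a truncation of $F_N$ by a nonnegative matrix of order $O(\log N)$. We then split its states into $N$ nodes of equal mass, and use the new dimensions to restore the truncated terms.

Implied constants do not depend on $N$ or on the index $j$. We write $f_j$ for the coefficient of $z^j$ in a series $f$.

### A. Making the Power Sums Decrease

Choose $\lambda<\lambda_1<\mu<1$, with $\lambda_1$ close to $\lambda$ and $\mu$ close to $1$. We can arrange that $F$ has no zeros in $|z|\le1/\mu$, and that some $\Lambda$ satisfies

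$$\frac1{\ln(\mu/\lambda_1)}<\Lambda<\min\Big\{\frac1{\ln(1/\mu)},\frac{1+\varepsilon}{\ln(1/\lambda)}\Big\}.$$

For $L=\lceil\Lambda\ln N\rceil$ we then have

$$N\mu^L\to\infty,\qquad N(\lambda_1/\mu)^L\to0.\tag{4}$$

Let $C(z)=1-(\mu z)^\ell(1+\mu z)/2$. It has a simple zero at $1/\mu$, and its other zeros have larger modulus. By avoiding countably many $\mu$, we may assume that $C$ and $D$ are coprime for every $\ell$. Also $\sigma_t(C)=0$ for $t<\ell$, and $|\sigma_t(C)|\le(\ell+1)\mu^t$.

Both $\sigma_t(D)$ and $\sigma_t(F)$ are $o(\mu^t)$. By (3), we can therefore fix $\ell$ so large that

$$q_t^0=\sigma_t(D)+\sigma_t(C)-\sigma_t(F)$$

has supremum below $1$. Since $q^0_t/\mu^t\to1$, there is $t_0$ such that $q^0_t-q^0_{t+1}\ge(1-\mu)\mu^t/2$ for $t>t_0$. Choose

$$1>q_1^*>\dots>q^*_{t_0}>\sup_t q^0_t,\qquad d_t=q_t^*-q_t^0>0.$$

For $t\le t_0$ and $1\le i\le k$, choose $a_{t,i}$ between $(1-1/k)d_t/(tk)$ and $d_t/(tk)$. Choose them so that the polynomials $1-a_{t,i}z^t$ are coprime to each other and to $DC$. Put

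$$P=D\prod_{t,i}(1-a_{t,i}z^t),\qquad q_j=\sigma_j(P)+\sigma_j(C)-\sigma_j(F).$$

The factors of degree $t$ contribute $t\sum_i a_{t,i}^{j/t}$ to $q_j$ when $t\mid j$, and nothing otherwise. As $k\to\infty$, the contribution at $j=t$ tends to $d_t$. For $j\ge2t$ it is at most $d_t(d_t/(tk))^{j/(2t)}$, which is $o(1)\mu^j$ uniformly in $j$. So we can fix $k$ such that

$$q_0:=1>q_1>q_2>\dots>0,\tag{5}$$

and such that all zeros of $P$ have modulus at least $1/\lambda$.

Let $X$ be the direct sum of $A$ and, for each $(t,i)$, a directed $t$-cycle with one arc of weight $a_{t,i}$ and all other arcs of weight $1$. Its order $m'$ is fixed, and $\det(I-zX)=HP$. Define

$$b=(I-X)\mathbf 1,\quad c=(I-X^T)\mathbf 1,\quad\beta=\mathbf 1^Tb=\mathbf 1^Tc,\quad g(z)=\frac z\beta\,c^T(I-zX)^{-1}b .$$

Then $b,c\ge0$, $g(1)=1$ and $g'(1)=m'/\beta$. The function $g$ is a positive combination of $zD_B/D_A$ and the functions $z^t/(1-a_{t,i}z^t)$. Hence its reduced denominator is $P$, and $g_j=O(\lambda_1^j)$.

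Now put $E=F/(PC)=\exp(\sum_{j\ge1} q_jz^j/j)$ and $r^\infty=1-(1-z)E$. Differentiation gives

$$(r^\infty)'=E\sum_{j\ge0}(q_j-q_{j+1})z^j .$$

By (5), $r_j^\infty>0$ for all $j\ge1$. The only singularity of $r^\infty$ in $|z|\le1/\mu$ is a simple pole at $1/\mu$, so $r_j^\infty\asymp\mu^j$.

### B. A Realization of Logarithmic Order

*Truncation.* Let $U$ be the quotient of $F_N$ on division by the fixed polynomial $(1-z)PC$. The remainders converge as $N\to\infty$, because they are Hermite interpolants of $F_N$. So $U$ is bounded on every large circle, uniformly in $N$, and

$$U_j=O_\varrho(\varrho^{-j})\qquad\text{for every fixed }\varrho>1.\tag{6}$$

Define

$$V=\sum_{j\ge L}U_jz^j,\qquad\tilde F=F_N-(1-z)PCV,\qquad r=1-\frac{(1-z)\tilde F}{PC}.\tag{7}$$

Then $\deg\tilde F\le L+O(1)$, and $\tilde F\to F$ locally uniformly. The coefficients of $1/(PC)$ are $O(\mu^j)$, so $r_j-r_j^\infty=o(1)\mu^j$ uniformly in $j$. Thus $r(0)=0$, $r(1)=1$, and $r_j\asymp\mu^j$ for $j\ge1$. Put

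$$M=N/r'(1)\asymp N,\qquad\eta=\beta/M .$$

*Cancelling the poles of $g$.* Let

$$\varphi(z)=\eta\,\frac{(1-\mu)z}{1-\mu z}+z^L(1-z)\chi(z).$$

Here $\chi$ is the real polynomial of degree less than $\deg P$ for which $\varphi-r/g$ vanishes at the zeros of $P$, counted with multiplicity. Near those zeros, $r/g=(Pr)/(Pg)$ is holomorphic and bounded uniformly in $N$. At those zeros, $z^{-L}$ and any fixed number of its derivatives are $O(\lambda_1^L)$. So the coefficients of $\chi$ are $O(\lambda_1^L)$, and (4) gives

$$\varphi_j\asymp\eta\mu^j\quad(j\ge1),\qquad\varphi(1)=\eta.$$

Put $p=r-\varphi g$. Then $p(0)=0$, $p(1)=1-\eta$, and $p_j=r_j-O(\eta\mu^j)\asymp\mu^j$ for $j\ge1$. By construction $p$ has no pole at a zero of $P$. Hence $Cp$ and $C\varphi$ are polynomials, of degree at most some $K=L+O(1)$.

*The matrix.* Let $T$ be the $K\times K$ matrix whose nonzero entries are

$$T_{j,j+1}=1\ \ (j<K),\qquad T_{K,K+1-\ell}=\mu^\ell/2,\qquad T_{K,K-\ell}=\mu^{\ell+1}/2 .$$

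Then $\det(I-zT)=C$ and $Te_1=0$. Beyond index $K$, the coefficients of $p$ satisfy the recurrence given by $C$. So $T^i(p_1,\dots,p_K)^T=(p_{i+1},\dots,p_{i+K})^T$, and likewise for $\varphi$.

Fix a small constant $\omega>0$ and define vectors in $\mathbb R^K$ by

$$\mathbf p_j=p_j-\omega p_{j+1}\asymp\mu^j,\qquad\mathbf f_j=\varphi_j-\omega\varphi_{j+1}\asymp\eta\mu^j,\qquad\nu^T=e_1^T(I-\omega T)^{-1}.$$

We have $\nu_1=1$, $\nu_j\ge\omega^{j-1}$, and

$$z\nu^T(I-zT)^{-1}\mathbf p=p(z),\qquad z\nu^T(I-zT)^{-1}\mathbf f=\varphi(z).$$

Consider the nonnegative matrix

$$Q=\begin{bmatrix}T&\mathbf fc^T/\beta\\0&X\end{bmatrix}+\begin{bmatrix}\mathbf p\\ b\end{bmatrix}\hat\nu^T,\qquad\hat\nu=\begin{bmatrix}\nu\\0\end{bmatrix}.$$

The rank-one update formulas for the determinant and the inverse give

$$\det(I-zQ)=CHP\,(1-p-\varphi g)=CHP\,(1-r),\qquad\hat\nu^T(I-zQ)^{-1}e_1=\frac1{1-r}.\tag{8}$$

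Using $p(1)+\varphi(1)=1$ and $M\varphi(1)=\beta$, one checks that $Qv=v$ and $u^TQ=u^T$, where

$$v=\begin{bmatrix}(I-T)^{-1}(\mathbf p+\mathbf f)\\\mathbf 1\end{bmatrix},\qquad u=\begin{bmatrix}M(I-T^T)^{-1}\nu\\\mathbf 1\end{bmatrix}.$$

Moreover,

$$u^Tv=M\big(p'(1)+\varphi'(1)\big)+m'=Mr'(1)=N.$$

For $j\le K$ we have $v_j\asymp\mu^j$. We also have $u_j\asymp N$. Indeed, $\nu^T(I-T)^{-1}$ lies entrywise between $e_1^T(I-T)^{-1}$ and $(1-\omega)^{-1}$ times that vector. The entries of $e_1^T(I-T)^{-1}$ equal $1$, except for the last $\ell+1$, which are positive constants.

The masses $\pi_j=u_jv_j$ therefore sum to $N$, equal $1$ on $X$, and satisfy $\pi_j\asymp N\mu^j$ for $j\le K$.

### C. Splitting the States into $N$ Nodes

The matrix $\Phi=\operatorname{diag}(u)\,Q\operatorname{diag}(v)$ has row sums and column sums $\pi$. Define the probability row vector

$$y=\frac1{1+\eta}\big(\nu_1v_1,\dots,\nu_Kv_K,\ \eta c^T/\beta\big).$$

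For $j\le K$, the row $\Phi_j$ dominates a constant multiple of $N\mu^jy$. By (4), $\Phi_j\ge2y$ when $N$ is large.

Put $n_j=\lfloor\pi_j\rfloor$ and $\delta_j=\pi_j-n_j$ for $1\le j\le K$. The number $n_0=\sum_j\delta_j$ is an integer. Our $N$ nodes are the nodes of $X$ together with classes $\mathcal C_0,\dots,\mathcal C_K$ of sizes $n_0,\dots,n_K$, where $\mathcal C_0$ may be empty. We call the nodes of these classes *free*.

Define row-stochastic $N\times(K+m')$ matrices $S$ and $Y$ as follows.

| Node | Row of $S$ | Row of $Y$ |
|---|---|---|
| $i\in X$ | $e_i^T$ | $\Phi_i$ |
| in $\mathcal C_j$, $j\ge1$ | $e_j^T$ | $(\Phi_j-\delta_jy)/n_j$ |
| in $\mathcal C_0$ | $\sum_j\delta_je_j^T/n_0$ | $y$ |

Then $S^TY=\Phi$, and so $S^T\mathbf 1=Y^T\mathbf 1=\pi$. Put

$$\Pi=\operatorname{diag}(\pi)^{-1}S^T,\qquad W_0=Y\Pi .$$

The matrix $W_0$ is doubly stochastic, has principal block $X$, and has rank at most $K+m'$. Since $\Pi Y=\operatorname{diag}(v)^{-1}Q\operatorname{diag}(v)$, equations (7) and (8) give

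$$\det(I-zW_0)=CHP\,(1-r)=(1-z)H\tilde F.\tag{9}$$

If $F_N$ is a fixed polynomial, then $V=0$ for large $N$. In that case $W=W_0$ proves Theorem 4, including the rank bound.

For the general case we need three properties of $W_0$.

1. Call an entry $(i,i')$ outside the block $X$ *open* if $i$ is free or $b_i>0$, and also $i'$ is free or $c_{i'}>0$. The other entries outside $X$ vanish. The open entries are at least $N^{-C_0}$ for a constant $C_0$. This holds because the free rows of $Y$ dominate $y/N$, and $\nu_jv_j$ is at least a constant times $(\omega\mu)^K$.

2. Nodes of one class have equal rows and equal columns. For each fixed $j\ge1$, the common entry $w^{(j)}=(\Phi_{jj}-\delta_jy_j)/(n_j\pi_j)$ of the block $\mathcal C_j\times\mathcal C_j$ is at least a constant times $1/N$.

3. Put $\alpha=\pi_1(n_1v_1)^{-1}\mathbf 1_{\mathcal C_1}$ and $\psi^T=\hat\nu^T\operatorname{diag}(v)\,\Pi$. Both vectors vanish on $X$ and are constant on classes. The entries of $\alpha$ are bounded, and $\psi$ is a probability vector. From $\Pi W_0=(\Pi Y)\Pi$, $\Pi\alpha=e_1/v_1$ and (8),

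$$\psi^T(I-zW_0)^{-1}\alpha=\frac1{1-r}.\tag{10}$$

### D. Restoring the Truncated Terms

Put $\Delta=-(1-z)^2V$. By (7) and (9), the required determinant is

$$(1-z)HF_N=\det(I-zW_0)\Big(1-\frac{\Delta}{1-r}\Big).\tag{11}$$

The coefficients $\Delta_j$ vanish unless $L\le j\le(1-\varepsilon)N$, and they satisfy the bound (6). Also $\Delta(1)=\Delta'(1)=0$. We realize $\Delta$ by a delay line of length almost $N$.

*Groups.* Fix $K_0$ so that $\mathcal C_1,\dots,\mathcal C_{K_0}$ contain at least $(1-\varepsilon/3)N$ nodes, and fix an integer $k_0\ge6/\varepsilon$. For each $1\le j\le K_0$, take a power of two $n'$ with $k_0\le n_j/n'<2k_0$. Select $n'$ disjoint groups of $k'=\lfloor n_j/n'\rfloor$ nodes in $\mathcal C_j$.

Let $\Gamma$ be the de Bruijn matrix of order $n'$, with weight $1/2$ from $i$ to each of $2i$ and $2i+1$ modulo $n'$. It is doubly stochastic and $\Gamma^{\log_2n'}=J_{n'}$. Its graph has a Hamiltonian cycle, given by a de Bruijn sequence. On the grouped nodes of $\mathcal C_j$, place the nilpotent matrix

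$$\tfrac12\,w^{(j)}n'k'\,(\Gamma-J_{n'})\otimes J_{k'},$$

and let $G$ be the sum of these matrices over $j$.

Then $W_0+G$ is doubly stochastic and its open entries are at least $N^{-C_0}/2$. Between groups joined by a de Bruijn arc, its entries are at least $w^{(j)}n'/4$. By property 2, this is at least $2\theta$ for a constant $0<\theta\le1/2$.

*The delay line.* Let $Z$ be the space of vectors supported on the groups and summing to zero on each group. Its dimension $N'$ is at least $(1-\varepsilon/3)^2N\ge(1-\varepsilon)N$.

Choose an orthonormal basis $\mathbf d_1,\dots,\mathbf d_{N'}$ of $Z$ with each vector supported on one group. Order it class by class, going $k'-1$ times around the Hamiltonian cycle in each class. Let $\gamma=N^{-C_0-2}$. Put $\theta_i=\theta$ if $\mathbf d_i$ and $\mathbf d_{i+1}$ belong to the same class, and $\theta_i=\gamma$ for the $K_0-1$ other values of $i$. Define

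$$R=\sum_{i<N'}\theta_i\mathbf d_i\mathbf d_{i+1}^T,\qquad\mathbf a=\sum_{i\le N'}\frac{\Delta_{i+1}}{\gamma\,\theta_1\cdots\theta_{i-1}}\,\mathbf d_i .$$

Then

$$\gamma z^2\,\mathbf d_1^T(I-zR)^{-1}\mathbf a=\Delta(z).\tag{12}$$

Within a class, the entries of $R$ lie on de Bruijn arcs and have modulus at most $\|R\|\le\theta$. Between classes they have modulus at most $\gamma$. So the open entries of $W_0+G+R$ are at least $N^{-C_0}/3$ for large $N$.

By (6), for every fixed $\varrho>1/\theta$,

$$\|\mathbf a\|=O_\varrho\Big(\gamma^{-K_0}\sum_{i\ge L-1}(\varrho\theta)^{-i}\Big).$$

Since $L\ge\Lambda\ln N$, it follows that $\|\mathbf a\|$ tends to zero faster than every power of $N$.

Now set

$$W_1=W_0+G+R+\gamma\alpha\mathbf d_1^T+\mathbf a\psi^T .$$

Let $Z'$ be the space of vectors that are supported on the groups, constant on each group, and sum to zero on each class. Let $Z_0=(Z\oplus Z')^\perp$, which contains $\mathbf 1$, $\alpha$ and $\psi$. The matrices $W_0$, $G$ and $R$ act on $Z_0$, $Z'$ and $Z$ respectively, and each vanishes on the other two spaces. Both $G$ and $R$ are nilpotent. Eliminating $Z$ and using (12), (10) and (11), we obtain

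$$\det(I-zW_1)=\det\big(I-zW_0-\Delta(z)\,\alpha\psi^T\big)=(1-z)HF_N .$$

*Row and column sums.* Define two vectors of $Z$ by

$$\xi=(I-R)^{-1}\mathbf a,\qquad\xi'^T=\gamma(\mathbf 1^T\alpha)\,\mathbf d_1^T(I-R)^{-1}.$$

Both have norm $O(\gamma N)$. From (12) and $\Delta(1)=\Delta'(1)=0$ we get $\mathbf d_1^T\xi=\xi'^T\mathbf a=\xi'^T\xi=0$. Consequently

$$W_1(\mathbf 1+\xi)=\mathbf 1+\xi,\qquad(\mathbf 1+\xi')^TW_1=(\mathbf 1+\xi')^T .$$

Let $\zeta$ be the uniform probability vector on the free nodes, and put $\Psi=I+\xi\zeta^T-\zeta\xi'^T$. Then $\Psi\mathbf 1=\mathbf 1+\xi$ and $(\mathbf 1+\xi')^T\Psi=\mathbf 1^T$. Hence all row and column sums of

$$W=\Psi^{-1}W_1\Psi$$

equal $1$.

The matrix $\Psi$ is the direct sum of a matrix on the free nodes and the identity on $X$. So $W$ still has the block $X$, and outside this block only its open entries can be nonzero. Finally,

$$\|W-(W_0+G+R)\|=O(\gamma N)=o(N^{-C_0}),$$

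so the open entries are positive. Thus $W$ is a completion of $A$ with the required determinant. This proves Theorem 4. ∎

### E. Proofs of Theorems 1 and 2

*Theorem 1.* The lower bounds are in Lemma 1.

For (a), apply Theorem 4 with $F_N=(1-\kappa z)^d$. Only finitely many $\sigma_t(D)$ are at least $1$, so (3) holds for a large fixed $d$. For (b), take $F_N=1$.

For (c), let $0<\varepsilon<1/2$ and put

$$x_\tau=\operatorname{tr}A^\tau-1+\varepsilon,\qquad k_\tau=\lfloor(1-2\varepsilon)N/\tau\rfloor .$$

For $t<\tau$, put $x_t=m$ and $k_t=\lceil N^{1-1/(2\tau)}\rceil$. Take

$$F_N(z)=\prod_{t=1}^{\tau}\Big(1-\frac{x_tz^t}{tk_t}\Big)^{k_t}\longrightarrow F(z)=\exp\Big(-\sum_{t=1}^\tau\frac{x_tz^t}{t}\Big).$$

For large $N$ we have $\deg F_N\le(1-\varepsilon)N$. Condition (3) holds because $\sigma_t(D)=\operatorname{tr}A^t$.

The reciprocal zeros of $F_N$ have moduli $(x_t/(tk_t))^{1/t}$, and these are $o(N^{-1/\tau})$ for $t<\tau$. Hence

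$$\limsup_{N\to\infty} N s_N(A)^\tau\le \frac{x_\tau}{1-2\varepsilon}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

*Corollary 1.* Since $|\operatorname{tr}A^t|\le m\lambda^t$, the hypothesis is preserved under small changes of $A$. By Appendix A we may assume that $A$ is visible. Now apply Theorem 1. ∎

*Theorem 2.* The general lower bound follows from (2). For symmetric $W$ we have $\|W^t-J\|=\|W-J\|^t\ge(\lambda-m/N)^t$, which gives the last claim.

For the upper bound, fix $0<\varepsilon<1$ and choose $0<s<1$ with $\varepsilon\ln(1/s)>a$. Apply Theorem 4 to $F=(1-sz)^d$ with a large fixed $d$. Put $\bar W=W-J$ and $t_*=1+\operatorname{rank}W$. Then $\bar W^{t_*}(\bar W-sI)^d=0$ and $\|\bar W\|\le1$. Therefore

$$\|W^{t_*+j}-J\|=\Big\|\bar W^{t_*}\sum_{i<d}\binom ji s^{j-i}(\bar W-sI)^i\Big\|=O(j^ds^j).$$

For $j=\lceil\varepsilon\ln N\rceil$ this is $o(N^{-a})$. The rank bound in Theorem 4 now gives the result, since $\varepsilon$ is arbitrary. In case (b) we take $d=0$ and obtain $W^{t_*}=J$. ∎

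### F. Proof of Theorem 3

By (1) and Corollary 1, it suffices to prove two facts about the claimed threshold ($c_1n^2$, $c_2n^2$ or $k\ln k$). At some time slightly below it, the minimum of $\operatorname{tr}A^t$ over all allowed $A$ exceeds $1$. From a time slightly above it onwards, some allowed $A$ has all its traces below $1$.

*Path, lower bound.* Number the nodes from the free end, with $h=n+1$, and let $w_i$ be the weight of $\{i,i+1\}$. The quadratic form of $I-A_B$ is $\sum_{i\le n}w_i(x_i-x_{i+1})^2$, with $x_{n+1}=0$.

Fix $j$ and let $f(y)$ lie in the span of $\cos((2i-1)\pi y/2)$ for $1\le i\le j$. Set $x_i=f(i/(n+1))$ for $i\equiv n+1\pmod 2$. For each remaining $i\ge2$, choose $x_i$ between $x_{i-1}$ and $x_{i+1}$ to minimize the form. If $x_1$ is still undefined, set $x_1=x_2$.

Since $w_{i-1}+w_i\le1$, the two edges at a remaining node $i$ contribute at most $(x_{i+1}-x_{i-1})^2/4$. Thus the form is at most $(1+o(1))(2n)^{-1}\int_0^1f'^2$, while $\|x\|^2=(1+o(1))\,n\int_0^1f^2$. By the min–max principle, the $j$th smallest eigenvalue of $I-A_B$ is at most

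$$(1+o(1))\frac{(2j-1)^2\pi^2}{8n^2},$$

uniformly in the weights. For even $t\sim cn^2$, the inequality $\operatorname{tr}A^t\ge\operatorname{tr}A_B^t$ gives

$$\liminf_{n\to\infty}\ \min_A\operatorname{tr}A^t\ge\sum_{j\text{ odd}}e^{-\pi^2j^2c/8}.$$

The right side exceeds $1$ when $c<c_1$.

*Path, upper bound.* Give every edge the weight $w\le1/2$, and put $A_{hh}=1-2w$. The eigenvalues are

$$\lambda^{(j)}=1-2w+2w\cos\frac{(2j-1)\pi}{2n+3},\qquad1\le j\le n+1.\tag{13}$$

The sum $\sum_j|\lambda^{(j)}|^t$ bounds $\operatorname{tr}A^t$ and decreases with $t$. For fixed $w<1/2$, the negative eigenvalues stay away from $-1$. For $t\sim cn^2$, dominated convergence then shows that the sum tends to $\sum_{j\text{ odd}}e^{-2w\pi^2j^2c/8}$. If $c>c_1$, this is below $1$ for $w$ close to $1/2$. This proves (a).

*Path with weights $1/2$.* For $w=1/2$ the matrix above is visible, and the moduli in (13) are $\cos(j\pi/(2n+3))$ for $1\le j\le n+1$. The sum now tends to $\sum_{j\ge1}e^{-\pi^2j^2c/8}$. Theorem 1 gives the upper bound in (b).

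Whatever the weight of the bridge, the block of $A$ on the nodes $1,\dots,n-1$ is this same matrix with $n-2$ in place of $n$. Its even traces bound those of $A$ from below and have the same limit. This proves (b).

*Palm.* The leaf weights $w_1,\dots,w_k$ sum to at most $1$. So for $t\le(k-1)\ln k$,

$$\operatorname{tr}A^t\ge\sum_i(1-w_i)^t\ge k(1-1/k)^t>1 .$$

Conversely, let $0<\delta<1/2$. Give the leaf edges weight $(1-\delta)/k$ and all other edges weight $\delta$, and put $A_{hh}=0$. Write $\mathcal E=x^T(I-A)x$.

Summing differences along the stem shows that $x_v^2=O(\mathcal E)$ at $h$ and at each stem node. The squared differences along the leaf edges sum to $O(k\mathcal E)$. Hence $\|x\|^2=O(k\mathcal E)$, and $\lambda\le1-c/k$ for some $c>0$ that depends only on $\delta$ and the stem.

The eigenvalue $1-(1-\delta)/k$ has multiplicity at least $k-1$, and only a bounded number of eigenvalues remain. For all $t\ge(1+3\delta)k\ln k$ we get

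$$\operatorname{tr}A^t\le k^{1-(1-\delta)(1+3\delta)}+O(k^{-c}),$$

which is below $1$ for large $k$. This proves (c). ∎

## VII. CONVERGENCE RATES OF BRANCHES

We compare symmetric and nonsymmetric completions of a path with all weights $1/2$ and $A_{hh}=0$. Expanding the powers of the cosines in (13) gives $\operatorname{tr}A^t\le1/2$ for odd $t$, and

$$\operatorname{tr}A^t=\frac12\Big((2n+3)\,2^{-t}\binom t{t/2}-1\Big)\qquad\text{for even }t<4n+6.$$

Theorem 1 and (2) then yield Table 1.

| Branch | Lower bound on the symmetric SLEM as $N\to\infty$ | Optimal SLEM $s_N(A)$ |
|---|---|---|
| $P_1$ | $\cos(\pi/5)\approx0.809$ | $0$ for large $N$ |
| $P_2$ | $\cos(\pi/7)\approx0.901$ | $\sim(4N)^{-1/2}$ |
| $P_3$ | $\cos(\pi/9)\approx0.940$ | $\sim(3/(16N))^{1/4}$ |
| $P_{10}$ | $\cos(\pi/23)\approx0.991$ | $\sim(c/N)^{1/36}$, with $c\approx0.0187$ |

Table 1. Path branches with weights $1/2$.

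By Section V-A, other weights improve the second row to $0$ and the third to $\Theta(N^{-1/2})$. The proof of Theorem 3 explains the loss on long paths. The weights $1/2$ place eigenvalues near $-1$ as well as near $1$. Those near $-1$ do not increase $\lambda$, but they do increase the even traces.

## VIII. CONCLUSION

For nonnegative weights and a fixed branch matrix of spectral radius below one, the best convergence factor in a large network is determined by two local quantities: the hidden eigenvalues and the traces of powers of that matrix. When nothing is hidden, the elementary bound (1) is asymptotically exact, including its constant.

The constructions use a complete graph outside the branch. We have not estimated how large $N$ must be, and the threshold given by the proof may be very large. It remains open whether networks of bounded degree attain the same exponents, and what happens when the branch grows with $N$.

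## APPENDIX A
## DENSITY OF VISIBLE BRANCH MATRICES

A branch matrix is visible if the characteristic polynomials of $A$ and $A_B$ have nonzero resultant. The resultant is a polynomial on the convex set of branch matrices, so it suffices to find one point where it is nonzero.

We claim that every rooted tree has positive edge weights for which no Laplacian eigenvector vanishes at the root. This is clear for a single node. Otherwise, by induction, choose such Laplacians $\mathcal L_i$ on the subtrees rooted at the children $v_i$ of the root.

Each matrix $\mathcal L_i+e_{v_i}e_{v_i}^T$ is positive definite and has no eigenvector vanishing at $v_i$. Scale the weights of each subtree, together with its edge to the root, so that these matrices have disjoint spectra. An eigenvector vanishing at the root would then be supported on one subtree and be nonzero at its $v_i$. This contradicts the eigenvalue equation at the root, and proves the claim.

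Apply the claim to a spanning tree of $B\cup\{h\}$ rooted at $h$, with Laplacian $\mathcal L$. For small $\delta>0$, the matrix $A=I-\delta\mathcal L$ is a branch matrix, and

$$e_h^T(xI-A)^{-1}e_h=\frac{\det(xI-A_B)}{\det(xI-A)}$$

has $m$ distinct poles. Hence the two polynomials are coprime. ∎
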